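# Max-Product, Perfect Graphs, and Forests of Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) estimation in a nand Markov random field is tractable when its graph is perfect, and Jebara (2009) conjectured that plain max-product then finds the MAP configuration. This article determines how much of the conjecture holds for standard max-product (synchronous, undamped and started from uniform messages). On a factor graph of nand constraints, this algorithm is correct for all positive weights with a unique MAP configuration if and only if the factor graph is a *matching forest*. This is a rooted forest of bipartite matching models in which each child receives one variable of its parent into one of its constraints. Matching forests can be recognized in linear time, and on them every initialization, fair schedule and fixed damping succeeds. A second theorem covers imperfect graphs as well. It characterizes the maximal stable sets that standard max-product finds whenever they uniquely solve the linear programming relaxation. One consequence of the first theorem is that the unpruned nand Markov random field of a connected graphical model has the conjectured guarantee only if the model has at most two maximal cliques.

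## 1 INTRODUCTION

Max-product belief propagation is a common way to search for the maximum a posteriori (MAP) configuration of a graphical model, yet few models are known on which it must succeed. Guarantees exist for trees (Pearl, 1988), single loops (Weiss, 2000), bipartite matchings (Bayati et al., 2008) and bipartite $b$-matchings (Huang & Jebara, 2007). For general matchings, it succeeds when the linear programming (LP) relaxation has a unique optimum and that optimum is integral (Sanghavi et al., 2011; Bayati et al., 2011). Even and Halabi (2015) and Park and Shin (2015) extend this to other models in which each variable enters at most two constraints.

Jebara (2009) proposed graph perfection as the common explanation. Any graphical model can be converted into a nand Markov random field (NMRF), whose MAP problem is a maximum weight stable set problem. When the graph of the NMRF is perfect, its clique LP is integral. That paper closes by conjecturing that max-product also finds the MAP configuration in this case. Later work studied which models give perfect NMRFs (Weller & Jebara, 2013; Weller, 2015). Foulds et al. (2011) showed that the paper's guarantee for a different, convergent message passing algorithm fails, and they repaired it with other algorithms. For max-product itself, Sanghavi et al. (2009) and Even and Halabi (2015) proved that a tight LP is necessary and observed that it is not sufficient. Isolated counterexamples to the conjecture are therefore no surprise. What has been missing is the boundary between the models on which it holds and those on which it fails.

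This article finds that boundary for the standard algorithm, which is synchronous, undamped and started from uniform messages. It is correct for all positive weights with a unique MAP configuration exactly when the model is a rooted forest of bipartite matching models (Theorem 3). The positive half covers new models, which may have many loops and variables in many constraints. The negative half shows that no other nand model can be added, however the constraints are grouped into factors. For arbitrary nand models, perfect or not, Theorem 2 gives an exact condition under which a unique integral LP optimum forces max-product to succeed.

Two ingredients are borrowed. Dual LP solutions were used to analyze max-product for matchings by Bayati et al. (2011). The separate treatment of even and odd iterations appears in Sanghavi et al. (2009).

Section 2 defines the models and the algorithm, and Section 3 collects two facts about the LP. Section 4 proves a convergence criterion and Section 5 proves its converse. Section 6 establishes the main characterization. Section 7 applies it to perfect graphs and to NMRFs of graphical models, and a brief discussion follows.

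## 2 NAND FACTOR GRAPHS

A *nand factor graph* $F$ consists of a finite set $V$ of binary variables and a finite list of *factors*, each a nonempty subset of $V$. Positive weights $w$ define the model

$$\rho(x)=\prod_{v\in V}e^{w_vx_v}\prod_f\delta\Big(\sum_{v\in f}x_v\le 1\Big),\tag{1}$$

where $\delta$ is the indicator of a statement. We regard $F$ as a bipartite graph whose edges, called *incidences*, are the pairs $(f,v)$ with $v\in f$.

The *conflict graph* $\mathcal G$ joins two variables if they share a factor, and we call $F$ a *factorization* of $\mathcal G$. One may factorize by edges, by maximal cliques, or by any list of cliques covering the edges. A configuration is identified with the set $I$ of variables equal to one. The feasible configurations are the stable sets of $\mathcal G$.

The positive results also allow the bound 1 in Equation 1 to be replaced by integer *capacities* $b_f\ge1$, as in $b$-matching. Unless capacities are mentioned, $b_f=1$.

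Let $\mu_{f\to v}$ be the log ratio of the message from $f$ at $x_v=0$ to that at $x_v=1$. The *offer* of $v$ to $f$ and the *belief* of $v$ are

$$a_{v\to f}=w_v-\sum_{g\ni v,\;g\ne f}\mu_{g\to v},\qquad \beta_v=w_v-\sum_{g\ni v}\mu_{g\to v}.$$

The max-product update is

$$\mu_{f\to v}\leftarrow\max\Big(0,\ \max_{u\in f\setminus v}a_{u\to f}\Big).\tag{2}$$

With capacities, the inner maximum becomes the $b_f$-th largest offer. The new message is zero if there are too few offers.

**Definition 1 (Runs)** *The* standard run *starts from $\mu=0$ and applies Equation 2 to all messages at once. A general* run *starts from any real messages and fixes some $\alpha\in(0,1]$. At each step, it moves some of the messages a fraction $\alpha$ of the way to their updated values, and it updates every message infinitely often. A run* finds *$I$ if, from some time on, $\beta_v>0$ for $v\in I$ and $\beta_v<0$ for $v\notin I$.*

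**Definition 2 (Exactness)** *$F$ is* exact *if the standard run finds the MAP configuration for all positive weights at which that configuration is unique.*

For example, take the perfect graph $K_{2,3}$ with unit weights. Its maximal cliques are its edges and its MAP configuration is unique. In the standard run, all messages alternate between 0 and 1 and every belief changes sign at every step. So this model is not exact.

## 3 PACKING LINEAR PROGRAMS

The LP relaxation of the MAP problem is

$$\max\ w^\top x\quad\text{subject to}\quad 0\le x\le 1,\qquad \sum_{v\in f}x_v\le b_f\ \text{ for all } f.$$

The following theorem is due to Sanghavi et al. (2009) for edge factors. The general case is Corollary 6 in the arXiv version of Even and Halabi (2015).

**Theorem 1** *If the standard run finds $I$, then $I$ is the unique optimum of the LP.*

Call a factor *tight* for $I$ if $|f\cap I|=b_f$. For numbers $y_f$ on the factors, write $y(v)=\sum_{f\ni v}y_f$. We use a familiar form of complementary slackness.

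**Lemma 1** *Allow any capacities. A feasible $I$ is the unique LP optimum if and only if there are $\epsilon>0$ and $y\ge0$, supported on the tight factors, such that*

$$w_v\ge y(v)+\epsilon\ \ (v\in I),\qquad w_v\le y(v)-\epsilon\ \ (v\notin I).\tag{3}$$

**Proof 1** Given $y$, every feasible point satisfies $w^\top x\le\sum_fy_fb_f+\sum_v(w_v-y(v))x_v$, with equality at $I$. The last sum is maximized over the unit cube only at $I$. Conversely, a unique optimum stays optimal when the weights are lowered by a small $\epsilon$ on $I$ and raised by $\epsilon$ elsewhere. Complementary slackness for the modified weights gives $y$. ∎

## 4 CONVERGENCE

Errors in the messages travel along walks that alternately enter and leave the optimum. The obstacle to convergence is a closed walk on which errors can add up.

**Definition 3 (Fork)** *An* alternating walk *for $I$ is a sequence $v_0,f_1,v_1,\dots,f_r,v_r$ with $r\ge1$ in which $v_{i-1},v_i\in f_i$, exactly one of $v_{i-1},v_i$ lies in $I$, and consecutive factors differ. It is* closed *if $v_r=v_0$ and $f_r\ne f_1$. A* fork *is a closed alternating walk on which some variable, over all of its occurrences, stands next to at least three different factors.*

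**Lemma 2** *Allow any capacities. If $I$ is the unique LP optimum and has no fork, then every run finds $I$.*

**Proof 2** Take $y$ and $\epsilon$ from Lemma 1. Define the error of a message by

$$e(f,v)=\begin{cases}\max(0,\ \mu_{f\to v}-y_f)&v\in I,\\ \max(0,\ y_f-\mu_{f\to v})&v\notin I,\end{cases}$$

and put $E(f,u)=\sum_{g\ni u,\,g\ne f}e(g,u)$. Equation 3 gives

$$a_{u\to f}\le y_f-\epsilon+E(f,u)\ \ (u\notin I),\qquad a_{u\to f}\ge y_f+\epsilon-E(f,u)\ \ (u\in I).$$

Consider the updated value of $\mu_{f\to v}$.

- If $v\in I$, at most $b_f-1$ other members of $f$ lie in $I$. The value is therefore zero or at most the offer of some $u\in f\setminus I$.
- If $v\notin I$ and $y_f>0$, then $b_f$ members of $f$ lie in $I$. The value is at least the smallest of their offers.
- If $v\notin I$ and $y_f=0$, the value has error zero.

In all cases the updated value has error at most

$$\max\big(0,\ \max_u E(f,u)-\epsilon\big),\tag{4}$$

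where $u$ ranges over the members of $f$ such that exactly one of $u,v$ lies in $I$.

Updated values are nonnegative, so the messages of a run are bounded below. The offers, and hence the messages, are then bounded above. Let $\bar e$ be the limit superior of the errors. The error is convex in the message, and each message is updated infinitely often. Thus $\bar e(f,v)$ is at most $(1-\alpha)\bar e(f,v)$ plus $\alpha$ times Expression 4 evaluated at $\bar e$. It follows that whenever $\bar e(f,v)>0$, some admissible $u$ satisfies

$$\sum_{g\ni u,\;g\ne f}\bar e(g,u)\ge\bar e(f,v)+\epsilon.\tag{5}$$

Suppose $\bar e\neq0$. Form a digraph on the incidences with positive $\bar e$. For each such $(f,v)$, fix one $u$ as in Equation 5 and draw an arc to each $(g,u)$ that contributes a positive term.

Take a strong component that no arc leaves, and let $(f,v)$ maximize $\bar e$ within it. No single term in Equation 5 exceeds $\bar e(f,v)$, so $(f,v)$ has two arcs, say to $(g,u)$ and $(h,u)$. A closed directed walk through both arcs spells out a closed alternating walk on which $u$ stands next to $f$, $g$ and $h$. This is a fork, a contradiction.

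Hence all errors tend to zero. By Equation 3, the beliefs eventually have the correct signs. ∎

## 5 OSCILLATION

This section returns to unit capacities. A *core* is a nonempty induced subgraph $K$ of $F$ in which every node has degree at least two. Write $U$ for its set of variables and $d(u)$ for the degree of $u$ in $K$. In this section, sums over $g$ run over the factors of $K$ that contain $u$.

On $K$ alone, with weights $d(u)$, the messages $\mu=1$ form a fixed point at which all beliefs vanish. The next lemma gives a condition under which the standard run jumps across that point forever.

**Lemma 3** *Let $K$ be a core. Let $p,q$ map its incidences to $[\frac14,\frac34]$, and let $|\xi_u|\le\frac18$ for $u\in U$. Put*

$$P(f,u)=\sum_{g\ne f}p(g,u)-\xi_u,\qquad Q(f,u)=\sum_{g\ne f}q(g,u)+\xi_u.$$

*Suppose that for every incidence $(f,v)$ of $K$:*

*(a) $Q(f,u)>p(f,v)$ for some $u\in (f\cap U)\setminus v$;*

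*(b) $P(f,u)>q(f,v)$ for all $u\in (f\cap U)\setminus v$.*

*Then there is $\eta>0$ with the following property. Let the weights be positive, with $|w_u-d(u)-\xi_u|<\eta$ on $U$ and $w_z<\eta$ for every other variable $z$ that shares a factor with $U$. In the standard run, all beliefs in $U$ are positive at even times and negative at odd times.*

**Proof 3** Choose $\gamma\in(0,\frac18]$ such that (a) and (b) hold with margin $\gamma$. Let $m$ be the largest degree in $F$ of a member of $U$, and set $\eta=\gamma/(m+1)$. We prove the following bounds for $v\in U$ by induction.

- At even times, $\mu_{f\to v}\le1-q(f,v)$ for $f\in K$, and $\mu_{f\to v}\le\eta$ for $f\notin K$.
- At odd times, $\mu_{f\to v}\ge1+p(f,v)$ for $f\in K$.

They hold at time zero. If the messages into $u\in U$ obey the even bounds, then for $f\in K$

$$a_{u\to f}\ge d(u)+\xi_u-\eta-\sum_{g\ne f}\big(1-q(g,u)\big)-m\eta=1+Q(f,u)-\gamma.\tag{6}$$

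Condition (a) gives the odd bounds at the next step.

All messages are nonnegative. So if the messages into $u\in U$ obey the odd bounds, then

$$a_{u\to f}\le1-P(f,u)+\eta\ \ (f\in K),\qquad a_{u\to f}\le\xi_u+\eta-\sum_gp(g,u)<0\ \ (f\notin K).\tag{7}$$

A variable outside $U$ offers less than $\eta<\frac14$ to any factor that meets $U$. Condition (b) now gives the even bounds at the next step.

Finally, $d(u)\ge2$. Hence $\beta_u\ge\frac12+\xi_u-\gamma>0$ at even times, and $\beta_u\le\xi_u+\eta-\frac12<0$ at odd times. ∎

Both applications of the lemma use the same numbers. Given a map $r$ from the incidences of $K$ to $\{1,\dots,R\}$, put

$$s(f,v)=\frac{2R+1-r(f,v)}{4R}\in\Big[\frac{R+1}{4R},\frac12\Big].$$

Let $u\in(f\cap U)\setminus v$. If $d(u)\ge3$, or if $u$ has a factor $g\ne f$ in $K$ with $r(g,u)<r(f,v)$, then

$$\sum_{g\ne f}s(g,u)\ge s(f,v)+\frac1{4R}.\tag{8}$$

The first application shows that Lemma 2 is sharp at every solution of every nand model.

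**Theorem 2** *Let $I$ be a maximal stable set of a nand factor graph. If $I$ has no fork, every run finds $I$ whenever $I$ is the unique LP optimum. If $I$ has a fork, there is a nonempty open set of positive weights on which $I$ is the unique LP optimum, yet the standard run oscillates forever at every variable of the fork.*

**Proof 4** The first part is Lemma 2. For the second, let $K$ be the core induced by the nodes of a fork. Each factor of $K$ contains exactly one member of $I$, and that member lies in $U$.

Let $(f,v)$ be any incidence of $K$. Where the fork passes through $f$, one of the two adjacent variables is in $I$ and the other is not. Step from $v$ through $f$ to the one whose membership differs from that of $v$, and follow the fork onward in that direction. This is an alternating walk in $K$, and it reaches a variable with $d\ge3$.

Let $r(f,v)$ be the least number of factors on an alternating walk in $K$ that begins $v,f$ and ends at a variable with $d\ge3$. Call the second variable of a shortest such walk the *successor* of $(f,v)$. The successor satisfies Equation 8. With $\kappa=1/(8R)$, set

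$$\begin{array}{llll}p(f,v)=s(f,v),&q(f,v)=\tfrac34,&\xi_v=\kappa&\text{if }v\in I,\\[2pt] p(f,v)=\tfrac34,&q(f,v)=s(f,v),&\xi_v=-\kappa&\text{if }v\notin I.\end{array}$$

Every $u\notin I$ has $P(f,u)>\frac34$, so it satisfies (b). Two cases remain.

- If $v\in I$, all other members of $f$ lie outside $I$, which settles (b). The successor $u$ has $Q(f,u)\ge s(f,v)+\kappa$ by Equation 8, which gives (a).
- If $v\notin I$, the successor $u$ is the member of $I$ in $f$. It has $Q(f,u)>\frac34$, which gives (a). It also has $P(f,u)\ge s(f,v)+\kappa$, which completes (b).

Take $\eta$ from Lemma 3 and a small $\tau>0$. Use the weights $d(u)+\xi_u$ on $U$, $\eta/2$ on $I\setminus U$, and $\tau/2$ elsewhere. Put $y_f=1+\tau$ on the factors of $K$, $y_f=\tau$ on the other tight factors, and $y_f=0$ on the rest.

On $U$, we have $y(u)\to d(u)$ as $\tau\to0$. A member $v$ of $I\setminus U$ lies in no factor of $K$, so $y(v)\to0$. Every remaining variable $v$ lies in a tight factor, because $I$ is maximal, so $y(v)\ge\tau$. For small $\tau$, Equation 3 therefore holds with some $\epsilon>0$. Lemmas 1 and 3 both apply to all weights near these. ∎

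Combine this with Theorem 1. The standard run succeeds on exactly those positive weights for which the LP has a unique and integral optimum if and only if no maximal stable set has a fork. Matching problems are the special case in which no variable has three factors.

The second application does not refer to any particular solution.

**Definition 4 (Knot)** *A* knot *is a core in which every cycle passes through a variable $u$ with $d(u)\ge3$.*

**Lemma 4** *If $F$ contains a knot, the standard run oscillates forever on a nonempty open set of positive weights.*

**Proof 5** Consider walks in the knot that begin $v,f$, end at a variable, never immediately reverse an edge, and have $d=2$ at all inner variables. Their length is bounded, since a long one would contain a cycle with no variable of degree at least three. Let $r(f,v)$ be the greatest number of factors on such a walk.

If $u\in(f\cap U)\setminus v$ has degree two and its other factor is $g$, then $r(g,u)<r(f,v)$. So Equation 8 holds for every $u\in(f\cap U)\setminus v$. Apply Lemma 3 with $p=q=s$ and $\xi=0$. ∎

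## 6 MATCHING FORESTS

A factor graph is a *matching model* if its factors can be given two colors so that each variable lies in at most one factor of each color. This is maximum weight matching in a bipartite multigraph. The factors are vertices and the variables are edges, with private endpoints added where needed.

**Definition 5 (Matching Forest)** *$F$ is a* matching forest *if it consists of node-disjoint matching models, called* pieces, *arranged in a rooted forest, together with one further incidence for each non-root piece. This incidence, called a* link, *joins a factor of the piece to a variable of its parent.*

The direction of the links matters. One variable may carry any number of links to children, but each child is entered at a factor.

**Theorem 3** *For a nand factor graph $F$, the following are equivalent.*

1. *$F$ is exact.*
2. *The standard run finds a MAP configuration for a dense set of positive weights.*
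3. *$F$ is a matching forest.*
4. *For all capacities and all positive weights with a unique MAP configuration, every run finds that configuration.*

*These conditions can be tested in time linear in the size of $F$.*

**Proof 6** Clearly 4 implies 1. Also 1 implies 2, since ties occur only on finitely many hyperplanes.

*3 implies 4.* Links are bridges of $F$, so every cycle lies in one piece. Its factors alternate in color, so its length is divisible by four.

Camion (1965) proved that a zero-one matrix is totally unimodular if, in every submatrix with even row and column sums, the number of ones is divisible by four. For the constraint matrix of the LP, such a submatrix is an edge-disjoint union of cycles of $F$. The LP is therefore integral, and the unique MAP configuration $I$ is its unique optimum.

Suppose a closed alternating walk for $I$ uses a link. Take a deepest link that it uses, joining a variable $v$ to a factor $f$ of a child piece. Read cyclically, the walk has a segment $v,f,\dots,f,v$ whose interior stays in that piece. The factors on this segment alternate in color and begin and end with $f$, so their number is odd. Each of them switches membership in $I$. This is impossible, since the segment begins and ends at $v$.

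Thus every closed alternating walk stays in one piece, where each variable has at most two factors. There is no fork, and Lemma 2 applies.

*2 implies 3.* By Lemma 4, $F$ has no knot. By Theorem 1, the LP has an integral optimum for a dense set of positive weights. Call a maximal 2-connected subgraph of $F$ a *cyclic block*. Every other block with an edge is a bridge. We proceed in four steps.

*Step 1: every variable of a cyclic block has degree two in that block.* Otherwise some variable $v$ has three neighbors in one component of $F-v$. Let $T$ be a minimal connected induced subgraph of $F-v$ containing at least three neighbors of $v$. By minimality, $T$ contains exactly three neighbors of $v$, and all its other nodes are cut nodes of $T$.

Suppose $T$ has a cycle. Since $F$ is bipartite, $T$ has a block with at least four nodes. Each of these is either a non-cut node of $T$ or has one in the part of $T$ hanging from it. That gives four non-cut nodes, a contradiction.

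So $T$ is a tree whose leaves are adjacent to $v$. Then $T$ and $v$ induce a core in which $v$ has degree three and lies on every cycle. This is a knot.

*Step 2: every cycle has an even number of variables.* Suppose a cycle has an odd number $\ell$ of variables. A factor containing two of them belongs to the block of the cycle. By Step 1, it lies on the cycle and contains exactly two of them. Hence $x=\frac12$ on these variables and $x=0$ elsewhere is feasible for the LP.

A stable set contains at most $(\ell-1)/2$ of these variables. So the LP has no integral optimum when the weights are near 1 on the cycle and near 0 elsewhere. This contradicts density.

*Step 3: two cyclic blocks cannot face each other through variables.* Let $B\neq B'$ be cyclic blocks in one component. Let $u$ be the node of $B$ nearest to $B'$, and $u'$ the node of $B'$ nearest to $B$. These may coincide. Suppose both are variables.

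Take a cycle through $u$ in $B$, a cycle through $u'$ in $B'$, and a shortest path from $u$ to $u'$. The cycles have no chords, by Step 1. The nodes $u$ and $u'$ separate their cycles from the rest of this union, so the union is induced. It has just these two cycles, and $u$ and $u'$ have degree at least three in it. This is a knot.

*Step 4: choosing the root.* Work in one component. Once a root is chosen, call the node of a block nearest to the root its *top*. If the component is a tree, root it at any node.

Otherwise root it at any cyclic block. If some other cyclic block has a variable on top, let $B_0$ be a deepest such block and move the root to $B_0$. We check that every cyclic block $B\ne B_0$ now has a factor on top.

- If $B$ was below $B_0$, its top is unchanged. It is a factor by the choice of $B_0$.
- Otherwise, the node of $B_0$ nearest to $B$ is the old top of $B_0$, a variable. By Step 3, the new top of $B$ is a factor.

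So the only non-root blocks with a variable on top are bridges. Declare these bridges to be the links, and let the pieces be the components left by removing them. Each variable keeps only its incidences in the block on its root side. By Step 1, there are at most two. By Step 2, the factors of each piece can be given two colors as required. Thus $F$ is a matching forest.

For the running time, compute the blocks by depth-first search and check the degrees and the two-coloring within each. Then choose the root as in Step 4 and check the tops. ∎

The number of iterations is pseudo-polynomial, as it is for matchings. Suppose the weights are integers at most $W$ and $F$ has $L$ incidences. Equation 2 reverses the order of message vectors, so the even iterates of the standard run are nondecreasing. They are integer vectors in $[0,W]^L$, so the run has period at most two from time $2LW$ on. On a matching forest with a unique MAP configuration, it is therefore correct from that time on.

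## 7 PERFECT GRAPHS

Theorem 3 can be stated for the conflict graph alone. Recall that a vertex is *simplicial* if its neighbors form a clique.

**Corollary 1** *For a graph $\mathcal G$, the following are equivalent.*

1. *Some factorization of $\mathcal G$ is exact.*
2. *The factorization by maximal cliques is exact.*
3. *$\mathcal G$ can be built from the line graph of a bipartite multigraph by repeatedly attaching further such line graphs. Each is attached by identifying one of its simplicial vertices with an existing vertex.*

**Proof 7** Assume 1. If a clique $C$ with $|C|\ge2$ lay in no factor, then $x=1/(|C|-1)$ on $C$ and $x=0$ elsewhere would be feasible for the LP. It would beat every stable set for weights near the indicator of $C$, contrary to Theorem 1. So all maximal cliques are factors, apart perhaps from isolated vertices, which are harmless. Deleting the other factors leaves a matching forest, and 2 follows.

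Assume 2. Add to each non-root piece the variable at the upper end of its link. The result is a matching model in which that variable has one factor and is therefore simplicial. The root pieces together form one matching model. Passing to conflict graphs gives 3.

Assume 3. Factorize each line graph by the stars of its multigraph. If an edge of a bipartite multigraph is simplicial in the line graph, one of its two stars contains the other. Drop the smaller star at each attaching vertex, or one of the two if they are equal. This gives a matching forest, and 1 follows. ∎

All these graphs are perfect, since gluing at a vertex preserves perfection. For an example, take two disjoint 4-cycles and join one vertex of the first to both ends of an edge of the second. The factorization by maximal cliques is exact, although it has two loops and a variable in three factors. If the vertex is joined to only one end of the edge, the graph is still perfect, but the next lemma shows that no factorization is exact. The lemma also extends the bipartite example of a wrong fixed point in Sanghavi et al. (2009).

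**Lemma 5** *Suppose $\mathcal G$ has a connected induced bipartite subgraph with more than one cycle. Then every factorization contains a knot. Moreover, on a nonempty open set of positive weights, there are initial messages from which every run, whatever its schedule and damping, is wrong at all variables of this knot at all times.*

**Proof 8** Delete vertices of degree one from the subgraph until none remain. Let $U=A\cup B$ be the bipartition of what is left. Let $K$ consist of $U$ and all factors containing two members of $U$. Each such factor contains exactly one member of $A$ and one of $B$. Thus $K$ is a connected core that is not a cycle, and its factors have degree two. Hence it is a knot.

Take $s$ and $\eta$ as in Lemma 4, with weights as in Lemma 3. Consider the convex set of nonnegative message vectors that satisfy

- $\mu_{f\to v}\le1-s(f,v)$ for $f\in K$ and $v\in A$;
- $\mu_{f\to v}\ge1+s(f,v)$ for $f\in K$ and $v\in B$;
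- $\mu_{f\to v}\le\eta$ for $f\notin K$ and $v\in U$.

Updates preserve the first two bounds, by Equations 6 and 7. They preserve the third because a factor outside $K$ has at most one member of $U$. So no run leaves this set. Within it, the beliefs are positive on $A$ and negative on $B$.

Under the weights $d$, a stable subset of $U$ scores the number of factors of $K$ that it meets. Since $K$ is connected, the only maximizers are $A$ and $B$. Raise the weights on $B$ by $\eta/2$, and give the variables outside $U$ total weight below $\eta/4$. For all weights near these, every MAP configuration meets $U$ in $B$. ∎

This settles the conjecture for edge factors, the form in which Jebara (2009) passes messages.

**Corollary 2** *The factorization of $\mathcal G$ by edges is exact if and only if $\mathcal G$ is bipartite and each component has at most one cycle.*

**Proof 9** If $\mathcal G$ has an odd cycle, then $x=\frac12$ on it is feasible for the LP, and Theorem 1 excludes exactness as in Step 2. Two cycles in a bipartite component are excluded by Lemma 5. Conversely, in each component take the even cycle, or one vertex if there is no cycle, as the root piece. Every other edge factor forms a piece with its endpoint farther from the root. ∎

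Finally, consider the NMRFs that come from graphical models. The conversion of Jebara (2009), before any pruning, creates a node for each configuration of each maximal clique of the model. It joins two nodes when they disagree on a variable. That paper shows that trees give perfect NMRFs.

**Corollary 3** *Consider a connected graphical model in which every variable has at least two states. Its unpruned NMRF has an exact factorization if and only if the model has one maximal clique, or has two that intersect in a single binary variable.*

**Proof 10** One maximal clique gives a complete graph. Two that share a single binary variable give the line graph of a 4-cycle with multiple edges. Both satisfy Corollary 1.

Suppose there are two maximal cliques and their intersection has at least three configurations. Choose three, and extend each to one node of each clique. These six nodes induce $K_6$ minus a perfect matching. This graph is 2-connected, so under Corollary 1 it would lie within one of the line graphs. But each of its vertices is in four maximal cliques. In an induced subgraph of the line graph of a bipartite multigraph, each vertex is in at most two.

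With three or more maximal cliques, one of them meets two others. Take two assignments of the model that differ at every variable, and restrict them to these three cliques. The six resulting nodes induce a bipartite graph containing two 4-cycles with a common edge. Lemma 5 applies. ∎

So the conversion loses the max-product guarantee already for a chain of four variables. On long chains, failure is typical.

**Corollary 4** *Factorize the unpruned NMRF of a binary chain with $n$ edges by edges or by maximal cliques, and draw its node weights independently and uniformly from $(0,1)$. The standard run finds the MAP configuration with probability $e^{-\Omega(n)}$.*

**Proof 11** Take five consecutive edges of the chain. By Proof 10, the middle three give a knot. Every node that shares a factor with this knot comes from one of the five edges.

The conditions of Lemma 3 therefore involve only these twenty weights. The size of the knot and the degrees in $F$ are bounded, so $\eta$ is bounded below independently of $n$. Rescaling all weights does not change the signs of the beliefs. Hence each group of five edges forces oscillation with probability at least a positive constant. There are $\lfloor n/5\rfloor$ disjoint groups, and these events are independent. ∎

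## 8 DISCUSSION

Perfection makes the clique LP integral, but standard max-product needs much more. It is correct for all positive weights with a unique MAP configuration precisely on rooted forests of bipartite matching models. Within nand models, this is as far as the conjecture of Jebara (2009) can be taken.

The necessity results concern the standard run, except for Lemma 5, which allows any schedule and damping but chooses the initial messages. Some such restriction is unavoidable. Two variables joined by three copies of one factor form a knot, yet updating the factors one at a time from uniform messages solves that model. Tarlow et al. (2011) go further and solve binary submodular models with a schedule and damping adapted to the potentials.

Two questions remain. One is the corresponding classification for damped max-product started from uniform messages. The other is the complexity of deciding, when the LP is not integral, whether some maximal stable set has a fork.
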